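\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newtheorem{Cor}{Corollary}
\newtheorem{Cond}{Assumption}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\C}{\mathbb C}
\newcommand{\h}{\mathfrak h}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title[Central limit theorems of types B and D]{Central limit theorems of types B and D\\ with a Berry--Esseen bound}
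\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Speicher's Central Limit Theorem (CLT) produces $q$--Gaussian variables from summands that commute or anticommute at random. Ejsmont, and then Blitvi\'c and Ejsmont, obtained the Gaussian operators of type B by related limits, with convergence in moments. Ejsmont asked for a CLT of type D. We give one, in which the summands are compressions of two coupled systems of type B.
Our setting is $|q|<1$, uniformly bounded odd summands and independent random commutation signs. In this setting we also prove that the vacuum distribution of the self-adjoint sum of $N$ terms is, almost surely for large $N$, within $N^{-1/2}(\log N)^{O(1)}$ of its limit in Kolmogorov distance. This holds in type D, in type B with $|\alpha|<1$, and for Speicher's original model. The exponent $1/2$ is optimal over the class of summands considered.
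\end{abstract}
\maketitle

\section{Introduction}

\subsection{The deformed Gaussian variables of types B and D}
Fix $q\in(-1,1)$, with the convention $0^0=1$. Let $H$ be a complex Hilbert space whose inner product is linear on the right, and let $x\mapsto\bar x$ be a linear self-adjoint involution of $H$. Let $\cF=\C\Omega\oplus\bigoplus_{n\ge1}H^{\otimes n}$ be the algebraic Fock space, with number operator $\mathcal N$.

The Coxeter group $B(n)$ acts on $H^{\otimes n}$. Its generator $\pi_0$ applies the involution to the first factor, and $\pi_1,\dots,\pi_{n-1}$ exchange neighbouring factors. Let $l_1(\sigma)$ count the letters $\pi_0$ in a reduced word for $\sigma$, and let $l_2(\sigma)$ count the others. The Coxeter group $D(n)$ is the subgroup on which $l_1$ is even, and its length function is $l_2$ (see \cite[Sections 8.1, 8.2]{BB05}). For $\alpha\in[-1,1]$ the operators
\[
P^{(n)}_\alpha=\sum_{\sigma\in B(n)}\alpha^{l_1(\sigma)}q^{l_2(\sigma)}\sigma,
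\qquad
P^{(n)}_D=\sum_{\sigma\in D(n)}q^{l_2(\sigma)}\sigma
\]
are positive. They define semi-inner products on $\cF$ with $\|\Omega\|=1$. Dividing by the null vectors gives the Fock spaces $\cF_\alpha$ of type B and $\cF_D$ of type D, introduced by Bo\.zejko, Ejsmont and Hasebe \cite{BEH15,BEH17}. (In \cite{BEH17} the tensor factors are written in the opposite order.)

The map $\xi\mapsto\xi\otimes x$ is denoted by $b_\alpha(x)^*$ on $\cF_\alpha$ and by $d(x)^*$ on $\cF_D$. Its adjoints are $b_\alpha(x)$ and $d(x)$. By \cite[Proposition 2.6]{BEH15}, extended to $\alpha=\pm1$ by continuity, $b_\alpha(x)$ is induced by the operator on $\cF$ determined by $b_\alpha(x)\Omega=0$ and
\begin{equation}\label{eq:B}
b_\alpha(x)b_\alpha(y)^*-q\,b_\alpha(y)^*b_\alpha(x)=\langle x,y\rangle+\alpha\langle x,\bar y\rangle q^{2\mathcal N}.
\end{equation}
The \emph{Gaussian operators of types B and D} are $G_\alpha(x)=b_\alpha(x)+b_\alpha(x)^*$ and $G_D(x)=d(x)+d(x)^*$.

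\subsection{Distribution}
For $c\in[-1,1]$ put
\[
\lambda=(1-q)^{-1/2},\qquad \gamma_n(c)=\lambda^2(1-q^n)(1+cq^{n-1}),\quad n\ge1.
\]
For $c>-1$ let $J_c$ be the Jacobi matrix with basis $e_0,e_1,\dots$, zero diagonal and $\langle e_{n-1},J_ce_n\rangle=\gamma_n(c)^{1/2}$. Since $\gamma_1(-1)=0$, we let $J_{-1}$ be the zero operator on $\C e_0$. Let $\mu_c$ be the spectral measure of $J_c$ at $e_0$, and let $m_c(z)=\int(t-z)^{-1}d\mu_c(t)$.

If $\|x\|=1$ and $c=\alpha\langle x,\bar x\rangle$, then by \eqref{eq:B} the operator $G_\alpha(x)$ acts as $J_c$ on the span of the vectors $x^{\otimes n}$. So $\mu_c$ is its vacuum distribution. It is an Al-Salam--Chihara law \cite[Theorem 2.2]{AW85}: for $|c|<1$ and $t=2\lambda\cos\theta$,
\begin{equation}\label{eq:density}
d\mu_c=\frac{(q;q)_\infty(-c;q)_\infty}{2\pi}
\left|\frac{(e^{2i\theta};q)_\infty}{(ce^{2i\theta};q^2)_\infty}\right|^2d\theta,\qquad 0\le\theta\le\pi,
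\end{equation}
where $(a;q)_\infty=\prod_{k\ge0}(1-aq^k)$. Dominated convergence extends this to $c=1$. The measure $\mu_0$ is the $q$--Gaussian law. The distribution of $G_D(x)$ is identified in Lemma \ref{lem:D}.

\subsection{Noncommutative Central Limit Theorem}
Speicher \cite{S92} proved that normalized sums of independent variables with random commutation signs of mean $q$ converge in moments to $q$--Gaussian variables. Biane \cite{Bi97} realized such variables by Jordan--Wigner matrices, and Blitvi\'c \cite{B14} allowed real commutation coefficients.

Ejsmont \cite[Theorem 1 and Corollary 1]{E17} used three families of operators to obtain the moments of $G_\alpha(x)$ from matrices which are not self-adjoint. His paper ends with the problem of formulating a CLT of type D. The closest later result is due to Blitvi\'c and Ejsmont \cite[Theorems 1 and 2]{BE18}. They obtain the moments of type B from two coupled self-adjoint sequences with commutation signs, and they indicate the versions for creation operators and for several variables. Neither paper treats type D or estimates the distance between distribution functions.

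Recent work on $q$--Gaussian models concerns operator norms; see \cite{CC26,D26,BKNPW26}. Benigni and Cipolloni \cite{BC26} proved a local law for the SYK model in a regime where the limit is the normal law. We do not know of an earlier Berry--Esseen bound for Speicher's theorem with $|q|<1$.

\subsection{Goal and overview of the paper}
We prove two theorems, for uniformly bounded odd summands with independent random commutation signs (Assumption \ref{ass}).

Theorem \ref{thm:CLT} gives the convergence of all joint $*$-moments, at the rate $N^{-1/2}$, in types B and D. Its second half answers the problem from \cite{E17}.

Theorem \ref{thm:BE} bounds the Kolmogorov distance to the limit by $N^{-1/2}$ times a power of $\log N$, in type D and in type B with $|\alpha|<1$. Proposition \ref{prop:sharp} shows that only the logarithmic factor can be improved under Assumption \ref{ass}.

The real commutation coefficients of \cite{E17} lie outside our setting. So do the variables allowed in \cite{BE18} that are unbounded or have nonzero odd moments.

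Our system of type B is modelled on \cite{E17,BE18}. We do not expand over partitions. Instead we make the randomness part of the Hilbert space and use an approximate relation between $AA^*$ and $A^*A$ for a suitable annihilator $A$. These two devices are used for norm estimates in \cite{BKM26,BKNPW26}, and the second also in \cite{CC26}. The main new steps are the description of type D in Lemma \ref{lem:D} and the localization estimate in Lemma \ref{lem:coupling}.

Section 2 studies the limit operators. Section 3 contains the CLT. Section 4 proves the Berry--Esseen bound and ends with explicit random matrices.

\section{Preliminaries}

\subsection{Type D as a compression of type B}
Let $\Theta_0$ be the orthogonal projection of $\cF_1\oplus\cF_{-1}$ onto $(\Omega,-\Omega)^\perp$. Let $J_c^D$ be the compression of $J_c\oplus J_{-c}$ to $(e_0,-e_0)^\perp$. Denote by $\mu_c^D$ its spectral measure at $(e_0,e_0)/\sqrt2$, and by $m_c^D$ the Stieltjes transform of $\mu_c^D$.

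\begin{lemma}\label{lem:D}
The map $U\xi=(\xi,\xi)/\sqrt2$ is an isometry of $\cF_D$ onto $\ran\Theta_0$, and
\[
Ud(x)U^{-1}=\Theta_0\big(b_1(x)\oplus b_{-1}(x)\big)\Theta_0\quad\text{on }\ran\Theta_0 .
\]
If $\|x\|=1$ and $c=\langle x,\bar x\rangle$, the vacuum distribution of $G_D(x)$ is $\mu_c^D$, and
\begin{equation}\label{eq:boolean}
\frac1{m_c^D}=\frac12\Big(\frac1{m_c}+\frac1{m_{-c}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
Right multiplication by $\pi_0$ preserves $l_2$ and changes the parity of $l_1$. Hence $P^{(n)}_{\pm1}=P_D^{(n)}(1\pm\pi_0)$ for $n\ge1$. Averaging over the sign shows that $U$ is isometric.

The same formula shows that $(1\mp\pi_0)\xi$ is null in $\cF_{\pm1}$. So for $\xi,\xi'\in H^{\otimes n}$, $n\ge1$, the map $U$ sends $\frac12(1+\pi_0)\xi+\frac12(1-\pi_0)\xi'$ to $(\xi,\xi')/\sqrt2$. This identifies the range of $U$. Clearly $U$ intertwines the creation operators, and taking adjoints gives the formula for $d(x)$. Restricting to the span of the tensor powers of $x$ in both summands gives $J_c^D$.

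By the Schur complement formula, $-1/m_c=z+\Sigma_c$, where $\Sigma_c$ is the contribution of the coordinates $e_1,e_2,\dots$. In $J_c^D$ both half-lines are attached to $(e_0,e_0)/\sqrt2$, with couplings divided by $\sqrt2$. Thus $-1/m_c^D=z+\frac12(\Sigma_c+\Sigma_{-c})$.
\end{proof}

The distribution of $G_D(x)$ for $\bar x\ne\pm x$ was left open in \cite[Remark 4.3]{BEH17}.

\subsection{Resolvents of the limit operators}
Let $\Pi_\ell$ be the projection onto the coordinates $e_n$ with $n<\ell$, taken in both summands in the case of $J_c^D$.

\begin{lemma}\label{lem:green}
Let $J=J_c$ with $|c|\le c_0<1$, or let $J=J^D_c$ with $|c|\le1$. The corresponding measure $\mu_c$ or $\mu_c^D$ has a bounded density supported in $[-2\lambda,2\lambda]$. If $|\re z|\le2\lambda$ and $\eta=\im z\in(0,1]$, then
\[
\|\Pi_\ell(J-z)^{-1}\Pi_\ell\|\le C\ell^6\log^2(2/\eta).
\]
The constant depends on $(q,c_0)$ in the first case and on $(q,c)$ in the second.
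\end{lemma}

\begin{proof}
Put $w(t)=\sqrt{4\lambda^2-t^2}$ on $[-2\lambda,2\lambda]$. Suppose that a Jacobi matrix on the half-line has a spectral density $\rho$ with $w/C\le\rho\le Cw$. Its orthonormal polynomials $p_n$ are then bounded in $L^2(w\,dt)$. Expand $p_n$ in the Chebyshev polynomials $U_k=\sin((k+1)\theta)/\sin\theta$, $k\le n$. Since $U_k^2\sin\theta\le k+1$, the Cauchy--Schwarz inequality gives $p_n^2\rho\le C(n+1)^2$. The entries of the resolvent are $\int p_np_{n'}\rho\,(t-z)^{-1}dt$, so
\begin{equation}\label{eq:half}
\|\Pi_\ell(J-z)^{-1}\Pi_\ell\|\le C\ell^3\log(2/\eta).
\end{equation}
By \eqref{eq:density}, this settles the case $J=J_c$.

Next let $J=J_c^D$ with $|c|<1$. The densities of $\mu_{\pm c}$ are H\"older continuous on $\mathbb R$, so $m_{\pm c}$ extend continuously to the closed upper half-plane. For real $z$ with $|z|\ge2\lambda$ both have the sign of $-z$. Elsewhere both have positive imaginary part. Thus $m_c+m_{-c}$ has no zero. By \eqref{eq:boolean}, $m_c^D$ is continuous up to the real axis and real on it outside $[-2\lambda,2\lambda]$. This gives the claim about the density. With $R=(J_c\oplus J_{-c}-z)^{-1}$ and $e=(e_0,-e_0)/\sqrt2$, we have on $e^\perp$
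\[
(J_c^D-z)^{-1}=R-\frac{2}{m_c(z)+m_{-c}(z)}\,R\,ee^*R .
\]
The estimate now follows from \eqref{eq:half}.

Finally, $J^D_{\pm1}$ is a Jacobi matrix on the half-line, with $m^D_{\pm1}=2/(1/m_1-z)$. By \eqref{eq:density}, $\mu_1$ has density $h/w$, where $h$ is entire and positive on $[-2\lambda,2\lambda]$. Hence $m_1(z)+\pi h(z)/\sqrt{z^2-4\lambda^2}$ is entire. It follows that $1/m_1$ is continuous on the closed upper half-plane, and that $-\im(1/m_1)$ is comparable to $w$ on the interval. For real $z$ with $|z|\ge2\lambda$ we have $z/m_1(z)\le0$. So $1/m_1-z$ has no zero, and $\mu^D_{\pm1}$ has a density comparable to $w$. Thus \eqref{eq:half} applies.
\end{proof}

\subsection{Some notation}
For a self-adjoint operator $\cU$, the symbol $\{\cU\le u\}$ denotes a spectral subspace. The norm of an operator \emph{on} a subspace is the norm of its restriction, and $O(\delta)$ stands for a term of norm at most $C\delta$. If $X_i=p_iX_ip_i'$ for some orthogonal projections $p_i,p_i'$, the Cauchy--Schwarz inequality gives
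\begin{equation}\label{eq:CS}
\Big|\Big\langle\xi,\sum_iX_i\psi\Big\rangle\Big|
\le\max_i\|X_i\|\,\Big\langle\xi,\sum_ip_i\xi\Big\rangle^{1/2}\Big\langle\psi,\sum_ip_i'\psi\Big\rangle^{1/2}.
\end{equation}

\section{CLT of types B and D}

Let $\h=\h_0\oplus\h_1$ be a separable Hilbert space with a unit vector $\omega\in\h_0$. An operator is \emph{odd} if it maps $\h_0$ into $\h_1$ and $\h_1$ into $\h_0$. For a scalar $u$ put $\sigma_u=1\oplus u$.

\begin{Cond}\label{ass}
Let $\alpha\in[-1,1]$. We are given random operators $\tau_{i,s}(x)$ on $\h$, for $i\ge1$ and $s\in\{+,-\}$, antilinear in $x\in H$. We are also given random signs $Q_{ij}=Q_{ji}$ and $\widetilde Q_{ij}=\widetilde Q_{ji}$ for $i\ne j$. They satisfy the following conditions.
\begin{enumerate}
\item (independence) The families $\tau_i=(\tau_{i,s}(x))_{s,x}$, $i\ge1$, and the signs $Q_{ij}$, $\widetilde Q_{ij}$, $i<j$, are all independent.
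\item (means of the signs) $\E Q_{ij}=\E\widetilde Q_{ij}=q$.
\item (parity and uniform bound) $\tau_{i,s}(x)$ is odd, $\tau_{i,s}(x)\omega=0$, and $\|\tau_{i,s}(x)\|\le\varrho\|x\|$ for a constant $\varrho$.
\item (covariance) For all $i,x,y$,
\[
\sum_s\E\langle\omega,\tau_{i,s}(x)\tau_{i,s}(y)^*\omega\rangle=\langle x,y\rangle,\qquad
\sum_s\E\langle\omega,\tau_{i,s}(x)\tau_{i,-s}(y)^*\omega\rangle=\alpha\langle x,\bar y\rangle .
\]
\end{enumerate}
\end{Cond}

Put $u_+(i,j)=Q_{ij}$ for $j<i$ and $u_+(i,j)=1$ for $j>i$. Put $u_-(i,j)=u_+(i,j)Q_{ij}\widetilde Q_{ij}$. On $\h^{\otimes N}$ define
\[
T_{i,s}(x)=\bigotimes_{j<i}\sigma_{u_s(i,j)}\otimes\tau_{i,s}(x)\otimes\bigotimes_{j>i}\sigma_{u_s(i,j)} .
\]
Odd operators anticommute with $\sigma_{-1}$. Therefore, for $i\neq j$ and $\epsilon,\epsilon'\in\{1,*\}$,
\begin{equation}\label{eq:signs}
T_{i,s}(x)^\epsilon\,T_{j,s'}(y)^{\epsilon'}=Q_{ij}^{ss'}\,T_{j,s'}(y)^{\epsilon'}T_{i,s}(x)^\epsilon,
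\qquad
Q^{ss'}_{ij}=\begin{cases}Q_{ij},&s=s',\\ \widetilde Q_{ij},&s\ne s'.\end{cases}
\end{equation}
The \emph{sum of type B} and its state are
\[
S_N(x)=\frac1{\sqrt N}\sum_{i=1}^NT_i(x),\qquad T_i=T_{i,+}+T_{i,-},\qquad
\varphi_N=\langle v,\cdot\,v\rangle,\quad v=\omega^{\otimes N}.
\]

For type D we always take $\alpha=1$. Changing the sign of every $\tau_{i,-}$ then gives a second system, which satisfies Assumption \ref{ass} with $\alpha=-1$. Let $P_0$ be the projection onto $\h_0^{\otimes N}$. Let $\Theta$ be the projection of $\h^{\otimes N}\oplus\h^{\otimes N}$ onto $\{(\xi,\xi'):P_0\xi=P_0\xi'\}$. The \emph{sum of type D} acts on $\ran\Theta$ and is given by
\[
S^D_N(x)=\frac1{\sqrt N}\sum_{i=1}^NT_i^D(x),\qquad
T_i^D=\Theta\big((T_{i,+}+T_{i,-})\oplus(T_{i,+}-T_{i,-})\big)\Theta .
\]
Its state $\varphi_N^D$ is the vector state of $v^D=(v,v)/\sqrt2$.

\begin{remark}
(1) The tensor product form only fixes a realization. Let $(a_i,b_i)$ be bounded self-adjoint pairs as in \cite{BE18}, with the signs \eqref{eq:signs}, such that the odd joint moments of each pair vanish. Commutation and factorization of the state determine all joint moments. To reproduce them, grade the GNS space of each pair by the parity of words and take $H=\C$. Then let $\tau_{i,+}(1)$ and $\tau_{i,-}(1)$ be the blocks $\h_1\to\h_0$ of $a_i/\sqrt2$ and $b_i/\sqrt2$. Speicher's setting corresponds to $\tau_{i,-}=0$ and $\alpha=0$.

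(2) The summands of type D are independent in the sense of \cite{S92,E17}. Let $w_i$ be a word in the operators $T_i^D(x)^\epsilon$, and let $p_i$ project the $i$th factor onto $\omega$. Then $p_i$ commutes with $\Theta$, and with $w_j$ for $j\neq i$. Moreover $p_iw_iv^D\in\ran\Theta\cap(\C v\oplus\C v)=\C v^D$. Hence $\varphi_N^D(w_{i_1}\cdots w_{i_k})=\prod_j\varphi_N^D(w_{i_j})$ for distinct indices.

(3) The two parts $\Theta(T_{i,s}\oplus sT_{i,s})\Theta$ of $T_i^D$ satisfy \eqref{eq:signs} on vectors with at least two odd factors, but not on all vectors. The commutation relation of type D likewise takes an exceptional form on the one-particle space \cite[Remark 3.6]{BEH17}.
\end{remark}

\begin{theorem}\label{thm:CLT}
Suppose that Assumption \ref{ass} holds. Fix $x_1,\dots,x_r\in H$, $\epsilon_1,\dots,\epsilon_r\in\{1,*\}$ and $1\le p<\infty$. There is a constant $C$ such that, for all $N$,
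\[
\big\|\varphi_N\big(S_N(x_1)^{\epsilon_1}\cdots S_N(x_r)^{\epsilon_r}\big)
-\langle\Omega,b_\alpha(x_1)^{\epsilon_1}\cdots b_\alpha(x_r)^{\epsilon_r}\Omega\rangle\big\|_{L^p(\Pro)}\le \frac C{\sqrt N}.
\]
If $\alpha=1$, then also
\[
\big\|\varphi^D_N\big(S^D_N(x_1)^{\epsilon_1}\cdots S^D_N(x_r)^{\epsilon_r}\big)
-\langle\Omega,d(x_1)^{\epsilon_1}\cdots d(x_r)^{\epsilon_r}\Omega\rangle\big\|_{L^p(\Pro)}\le \frac C{\sqrt N}.
\]
In both cases the moments converge almost surely.
\end{theorem}

We regard random operators as multiplication operators on $\cK=L^2(\Pro;\h^{\otimes N})$, where $\Pro$ is the product law of the variables with indices at most $N$. Let $\E_i$ integrate out $\tau_i$ and all the signs $Q_{ij},\widetilde Q_{ij}$, $j\ne i$. With $p_i$ as in the remark, put
\[
F_i=p_i\E_i,\qquad \cU=\sum_i(1-F_i).
\]
The $F_i$ are commuting projections, and one may think of $\cU$ as the number of indices in use. Let $\cO$ count the tensor factors that lie in $\h_1$, so that $\ran P_0=\{\cO=0\}$.

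For $j\ne i$, the operator $T_{i,s}p_j=p_jT_{i,s}$ does not depend on the variables integrated by $\E_j$. Hence
\begin{equation}\label{eq:commute}
F_jT_{i,s}(x)=T_{i,s}(x)F_j\quad(j\ne i),\qquad T_{i,s}(x)F_i=0 .
\end{equation}
Define
\[
a_i(x)=F_iT_i(x),\qquad A(x)=\frac1{\sqrt N}\sum_ia_i(x).
\]
These operators lower both $\cU$ and $\cO$ by one.

\begin{lemma}\label{lem:rel}
Let $x,y$ be unit vectors. Then $\|A(x)\|\le C$ and
\begin{equation}\label{eq:rel}
A(x)A(y)^*-qA(y)^*A(x)=\langle x,y\rangle+\alpha\langle x,\bar y\rangle q^{2\cO}+\cE .
\end{equation}
The operators $\cE$ and $S_N(x)-A(x)$ commute with $\cU$. On $\{\cU\le u\}$ their norms are at most $Cu/N$ and $Cu/\sqrt N$, respectively. Here $C$ depends only on $q$ and $\varrho$.
\end{lemma}

\begin{proof}
Let $i\ne j$. A vector in $\ran F_j$ does not depend on $Q_{ij}^{ss'}$, so $F_iQ^{ss'}_{ij}F_j=qF_jF_i$. By \eqref{eq:signs} and \eqref{eq:commute},
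\begin{equation}\label{eq:off}
a_i(x)a_j(y)^*=\sum_{s,s'}T_{j,s'}(y)^*\,F_iQ_{ij}^{ss'}F_j\,T_{i,s}(x)=q\,a_j(y)^*a_i(x).
\end{equation}
The $j$th tensor factor of $T_{i,s}(x)T_{i,s'}(y)^*$ is the identity if $s=s'$. Otherwise it is $\sigma_{Q_{ij}\widetilde Q_{ij}}$, whose mean is $\sigma_{q^2}$. Independence and the covariance condition give
\begin{equation}\label{eq:diag}
a_i(x)a_i(y)^*=F_i\big(\langle x,y\rangle+\alpha\langle x,\bar y\rangle q^{2\cO}\big).
\end{equation}
Summation yields \eqref{eq:rel} with
\[
\cE=-\frac{\cU}N\big(\langle x,y\rangle+\alpha\langle x,\bar y\rangle q^{2\cO}\big)-\frac qN\sum_ia_i(y)^*a_i(x).
\]
Also $S_N(x)-A(x)=N^{-1/2}\sum_i(1-F_i)T_i(x)(1-F_i)$. Both error bounds follow from \eqref{eq:CS} with the projections $1-F_i$. Finally $\cU\le N$, so \eqref{eq:rel} gives $\|A(x)\|^2\le|q|\,\|A(x)\|^2+C$.
\end{proof}

Let $\cV_u$ be the space of all $f\in L^2(\Pro)$ such that $fv\in\{\cU\le u\}$. Note that $1\in\cV_0$.

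\begin{proof}[Proof of Theorem \ref{thm:CLT}]
Fix $u$. For $f\in\cV_u$ define a linear map $I_f:\cF\to\cK$ by
\[
I_f\Omega=fv,\qquad I_f(y_1\otimes\dots\otimes y_n)=A(y_n)^*\cdots A(y_1)^*fv .
\]
It sends $H^{\otimes n}$ into $\{\cO=n,\ \cU\le u+n\}$. We have $A(x)^*I_f=I_fb_\alpha(x)^*$ and $A(x)I_f\Omega=0$. Comparing \eqref{eq:rel} with \eqref{eq:B}, induction on the degree gives $A(x)I_f\xi=I_fb_\alpha(x)\xi+O(\|f\|_2/N)$ for each fixed $\xi\in\cF$. By Lemma \ref{lem:rel},
\begin{equation}\label{eq:intertwine}
S_N(x)^\epsilon I_f\xi=I_f\,b_\alpha(x)^\epsilon\xi+O\big(\|f\|_2/\sqrt N\big).
\end{equation}

Let $Y$ be the difference of moments in the first assertion. Apply \eqref{eq:intertwine} $r$ times, starting from $\Omega$, and project onto $L^2(\Pro)v$. This gives $\|Yf\|_2\le C_u\|f\|_2/\sqrt N$. The projection commutes with $\cU$, and each factor changes $\cU$ by at most one, so $Yf\in\cV_{u+r}$. Taking successively $f=1,Y,Y^2,\dots$ we obtain $\|Y^k\|_2\le C_kN^{-k/2}$ for every $k$. This proves the $L^p$ bound. The Borel--Cantelli lemma gives almost sure convergence.

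For type D, let $I_f^+$ and $I_f^-$ be the maps of the two systems, with $\alpha=1$ and $\alpha=-1$. For both signs $P_0I_f^\pm\xi=\langle\Omega,\xi\rangle fv$. Hence, on $\cF\oplus\cF$,
\[
\Theta(I_f^+\oplus I_f^-)=(I_f^+\oplus I_f^-)\Theta_0 .
\]
So \eqref{eq:intertwine} holds with $S_N^D(x)$, $(I_f^+\oplus I_f^-)\Theta_0$ and $\Theta_0(b_1(x)\oplus b_{-1}(x))\Theta_0$ in place of $S_N(x)$, $I_f$ and $b_\alpha(x)$. Since $\Theta$ commutes with $\cU$, the preceding paragraph applies with $v^D$ in place of $v$. Lemma \ref{lem:D} identifies the limit.
\end{proof}

\section{The Rate of Almost Sure Convergence}

Fix a unit vector $x$, omit it from the notation, and put $c=\alpha\langle x,\bar x\rangle$. Let $\nu_N$ be the distribution of $Z=S_N+S_N^*$ in the state $\varphi_N$. Let $\nu_N^D$ be the distribution of $Z^D=S_N^D+(S_N^D)^*$ in the state $\varphi_N^D$. Both measures are random. Write $d_K(\mu,\nu)=\sup_t|\mu((-\infty,t])-\nu((-\infty,t])|$.

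\begin{theorem}\label{thm:BE}
Suppose that Assumption \ref{ass} holds. There is $N_0=N_0(q,\varrho,c)$ such that for each $N\ge N_0$, with probability at least $1-e^{-\log^2N}$,
\[
d_K(\nu_N,\mu_c)\le\frac{(\log N)^{70}}{\sqrt N}\quad\text{if }|\alpha|<1,
\qquad
d_K(\nu^D_N,\mu^D_c)\le\frac{(\log N)^{70}}{\sqrt N}\quad\text{if }\alpha=1 .
\]
In particular, almost surely the relevant bound holds for all large $N$.
\end{theorem}

We have not tried to optimize the power of the logarithm. From now on constants depend only on $q,\varrho,c$, the integer $N$ is large, and
\[
\ell=\lceil\log^4N\rceil,\qquad \phi(k)=1+cq^{2k}.
\]
We shall use the elementary identity
\begin{equation}\label{eq:gamma}
\sum_{j=0}^{n-1}q^j\phi(k+n-1-j)=\gamma_n(cq^{2k}).
\end{equation}

The plan is to write $Z$ as a direct sum of Jacobi matrices plus a coupling term. The norm of the coupling is too large for a direct perturbation argument at the scale $N^{-1/2}$. However, it is much smaller between vectors that avoid the first $\ell$ coordinates of every Jacobi matrix, and this will suffice. In the next two subsections $\alpha\in[-1,1]$ is arbitrary.

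\subsection{Decomposition into Jacobi matrices}
Let $L_i$ be the random projection, in the $i$th factor, onto the span of $\tau_{i,+}^*\omega$ and $\tau_{i,-}^*\omega$. This span lies in $\h_1$, so $L_iF_i=0$. Put
\[
M_i=1-F_i-L_i,\qquad \cL=\sum_iL_i,\qquad\cM=\sum_iM_i ,
\]
so that $\cU=\cL+\cM$. The projections $F_j,L_j,M_j$ commute with each other, with $\cO$, and with $T_{i,s}$ for $i\ne j$.

Let $Z_{i,s}=T_{i,s}+T_{i,s}^*$ and $Z_i=Z_{i,+}+Z_{i,-}$. We have $Z_iF_i=a_i^*=L_ia_i^*F_i$, and $L_iZ_iL_i=0$ by parity. Therefore
\begin{equation}\label{eq:split}
Z=A+A^*+B+B^*+\frac1{\sqrt N}\sum_iM_iZ_iM_i,\qquad B=\frac1{\sqrt N}\sum_iM_iZ_iL_i .
\end{equation}

Let $A^*=V\Delta^{1/2}$, with $\Delta=AA^*$, be the polar decomposition. Like $A^*$, the partial isometry $V$ raises $\cL$ and $\cO$ by one and commutes with $\cM$. A \emph{root space} is a joint eigenspace $\cR$ of $\cL,\cM,\cO$ inside $\ker V^*$. We put $c_\cR=cq^{2k}$ if $\cO=k$ on $\cR$. The root spaces with $k=0$ span $\ran P_0$. We also write $A_{(i)}=A-a_i/\sqrt N$.

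If $c=-1$, then \eqref{eq:diag} gives $a_i^*P_0=0=a_iP_0$. So $A$, $A_{(i)}$, $V$ and their adjoints vanish on $\ran P_0$. In that case part (a) below refers to the orthogonal complement of $\ran P_0$, and part (b) is trivial on $\ran P_0$.

\begin{lemma}\label{lem:towers}
(a) The space $\{\cU\le4\sqrt N\}$ is the orthogonal sum of the spaces $V^n\cR$ that it contains. On it $V$ is isometric and $A^*=\widetilde A^*+O(N^{-1/2})$, where $\widetilde A^*$ equals $\gamma_{n+1}(c_\cR)^{1/2}V$ on $V^n\cR$.

(b) On $\{\cU\le3\sqrt N\}$, the operators $A_{(i)}^n$ and $A_{(i)}^{*n}$ have norm at most $C\lambda^n$ for $n\le\ell$. On the same space
\[
V^\ell=\lambda^{-\ell}A^{*\ell}\,\Gamma+O(\ell/\sqrt N),
\]
where $\|\Gamma\|\le C$ and $\Gamma$ commutes with $\cL$ and $\cM$.
\end{lemma}

\begin{proof}
(a) Relation \eqref{eq:rel} reads $\Delta=qV\Delta V^*+\phi(\cO)+\cE$. Since $V^*$ lowers $\cU$, iteration gives
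\[
\Delta=\Delta_0+O(N^{-1/2})\quad\text{on }\{\cU\le4\sqrt N\},\qquad
\Delta_0=\sum_{j\ge0}q^jV^j\phi(\cO)V^{*j}.
\]
Suppose that $V$ is isometric on $\{\cU<u\}$, where $u\le4\sqrt N$; for $u=0$ this is vacuous. As in the Wold decomposition, $\{\cU=u\}$ is then an orthogonal sum of spaces $V^n\cR$. By \eqref{eq:gamma}, $\Delta_0=\gamma_{n+1}(c_\cR)$ on $V^n\cR$. These numbers lie in a fixed interval $[1/C,C]$. So $\Delta$ is invertible on $\{\cU=u\}$, and $V$ is isometric there. This completes the induction. Since $\Delta$ and $\Delta_0$ are bounded below, their square roots also differ by $O(N^{-1/2})$.

(b) We have $\gamma_j(c_\cR)/\lambda^2=1+O(|q|^{j-1})$. Hence all products of consecutive such ratios lie in a fixed interval $[1/C,C]$. It follows that $\widetilde A^{*n}=\lambda^nV^n\Gamma_n$ on $\{\cU\le4\sqrt N-n\}$, where $\Gamma_n$ is a scalar from $[1/C,C]$ on each $V^m\cR$.

Both $A^*$ and $A_{(i)}^*$ raise $\cU$ by one and differ from $\widetilde A^*$ by $O(N^{-1/2})$. Expand their $n$th powers in this difference, and bound each block $\widetilde A^{*j}$ by $C\lambda^j$. The powers then differ from $\widetilde A^{*n}$ by at most
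\[
C\lambda^n\big((1+CN^{-1/2})^n-1\big)\le C'n\lambda^nN^{-1/2}.
\]
Take $\Gamma=\Gamma_\ell^{-1}$. The bound for $A_{(i)}^n$ follows by taking adjoints.
\end{proof}

\subsection{The coupling term}
For $\ell/\sqrt N\le\eta\le1$ put
\[
n_\eta=\lceil\ell/\eta\rceil,\qquad \cK_\eta=\{\cL\le n_\eta,\ \cM\le\ell^2\}\subset\{\cU\le2\sqrt N\}.
\]
Let $\chi$ be the projection onto $\cK_\eta$. On $\cK_\eta$ let $\Pi=1-V^\ell V^{*\ell}$. This is the projection onto the sum of the spaces $V^n\cR$ with $n<\ell$.

\begin{lemma}\label{lem:coupling}
We have
\[
\|\chi B\chi\|\le\frac{C\ell^2}{\sqrt{N\eta}},\qquad
\|(1-\Pi)\chi B\chi(1-\Pi)\|\le\frac{C\ell^2}{\sqrt N}.
\]
\end{lemma}

\begin{proof}
The first bound follows from \eqref{eq:CS}. That inequality also shows that $B$ has norm at most $1$ on $\{\cL\le n_\eta+\ell,\ \cM\le\ell^2\}$. Since $V^*$ preserves $\cK_\eta$, Lemma \ref{lem:towers}(b) reduces the second bound to
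\begin{equation}\label{eq:goal}
\|\chi A^\ell BA^{*\ell}\chi\|\le C\ell^2\lambda^{2\ell}N^{-1/2}.
\end{equation}
All vectors that occur below lie in $\{\cU\le3\sqrt N\}$.

Recall that $a_i^*=L_ia_i^*F_i$, and that $A_{(i)}$ commutes with $F_i,L_i,M_i$. Expand the powers of $A=A_{(i)}+a_i/\sqrt N$ in $A^\ell M_iZ_iL_iA^{*\ell}$. A nonzero term contains no factor $a_i$ and at most one factor $a_i^*$. Thus
\begin{equation}\label{eq:two}
\begin{split}
A^\ell BA^{*\ell}={}&\frac1{\sqrt N}\sum_{i,s}M_i\,A_{(i)}^\ell Z_{i,s}A_{(i)}^{*\ell}\,L_i\\
&+\frac1N\sum_iM_i\Big(\sum_{k=0}^{\ell-1}A_{(i)}^\ell Z_iA_{(i)}^{*k}a_i^*A_{(i)}^{*(\ell-1-k)}\Big)F_i .
\end{split}
\end{equation}
By Lemma \ref{lem:towers}(b) and \eqref{eq:CS}, the compression of the second line to $\cK_\eta$ has norm at most $N^{-1}\cdot C\ell\lambda^{2\ell}\cdot\sqrt{\ell^2N}$. This agrees with \eqref{eq:goal}.

For the first line, fix $i$ and $s$, and put
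\[
a_j'=F_j\sum_{s'}Q_{ij}^{ss'}T_{j,s'}\quad(j\ne i),\qquad A'=\frac1{\sqrt N}\sum_{j\ne i}a_j' .
\]
By \eqref{eq:signs} and \eqref{eq:commute},
\begin{equation}\label{eq:twist}
Z_{i,s}A_{(i)}^*=A'^*Z_{i,s}.
\end{equation}
The operators $Q^{ss'}_{ij}T_{j,s'}$ still satisfy \eqref{eq:signs}, and they commute with $F_k$ for $k\notin\{i,j\}$. So for distinct $i,j,k$ the computation \eqref{eq:off} gives
\[
a_j'a_k'^*=q\,a_k'^*a_j',\qquad a_ja_k'^*=q\,a_k'^*a_j .
\]
The first relation implies $\|A'\|^2\le|q|\,\|A'\|^2+C$, so $\|A'\|\le C$.

Now restrict to vectors whose $i$th factor lies in $\h_0$. This subspace reduces $A_{(i)}$ and $A'$. On it the operators $T_{j,s'}$ do not involve $Q_{ij}$ or $\widetilde Q_{ij}$. The extra sign in $a_j'$ is therefore averaged independently, and the computation \eqref{eq:diag} gives $a_ja_j'^*=qF_j\phi(\cO)$. As in Lemma \ref{lem:rel}, we obtain
\[
A_{(i)}A'^*=qA'^*A_{(i)}+q\phi(\cO)+\cE',
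\]
where $\cE'=O(N^{-1/2})$ on $\{\cU\le3\sqrt N\}$. The new factor $q$ in front of $\phi$ is the source of the decay. Iterating and using \eqref{eq:gamma}, we get
\begin{equation}\label{eq:iterate}
A_{(i)}^nA'^*=q^nA'^*A_{(i)}^n+q\,\gamma_n(cq^{2\cO})A_{(i)}^{n-1}+\sum_{k=0}^{n-1}q^kA_{(i)}^{n-1-k}\cE'A_{(i)}^k .
\end{equation}

Put $X_n=A_{(i)}^nZ_{i,s}A_{(i)}^{*n}L_i\chi$. Vectors in the range of $Z_{i,s}A_{(i)}^{*(n-1)}L_i$ have their $i$th factor in $\h_0$. So \eqref{eq:twist}, \eqref{eq:iterate} and Lemma \ref{lem:towers}(b) give, for $1\le n\le\ell$,
\[
X_n=\big(q^nA'^*A_{(i)}+q\,\gamma_n(cq^{2\cO})\big)X_{n-1}+O(\lambda^{2n}N^{-1/2}).
\]
The numbers $y_n=\lambda^{-2n}\|X_n\|$ therefore satisfy $y_0\le C$ and
\[
y_n\le|q|\,(1+C|q|^{n-1})\,y_{n-1}+CN^{-1/2}.
\]
The product $\prod_n(1+C|q|^{n-1})$ converges, so $y_\ell\le C|q|^\ell+CN^{-1/2}\le C'N^{-1/2}$. By \eqref{eq:CS}, the compression of the first line of \eqref{eq:two} has norm at most $C\lambda^{2\ell}N^{-1}\sqrt{\ell^2n_\eta}$. This proves \eqref{eq:goal}.
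\end{proof}

\subsection{The local law}
Let $Y(z)$ be the Stieltjes transform of $\nu_N-\mu_c$ if $|\alpha|<1$, and of $\nu_N^D-\mu_c^D$ if $\alpha=1$. Put $\eta_0=\ell^{17}/\sqrt N$.

\begin{Prop}\label{prop:local}
For large $N$, with probability at least $1-e^{-\log^2N}$,
\[
|Y(z)|\le\frac{3\eta_0}{\im z}\qquad\text{whenever } |\re z|\le2\lambda\text{ and }\eta_0\le\im z\le1 .
\]
\end{Prop}

\begin{proof}
Fix such a point $z$, and let $\eta=\im z$.

\emph{Step 1: a comparison operator.} We extend the truncated Jacobi matrices of Lemma \ref{lem:towers} to infinite ones. Put
\[
\widehat\cK=\bigoplus_{\cR\subset\cK_\eta}\cR\otimes\ell^2(\mathbb N_0),\qquad
\widehat Z_0=\bigoplus_{\cR\subset\cK_\eta}1\otimes J_{c_\cR},
\]
with $\C e_0$ in place of $\ell^2(\mathbb N_0)$ when $c_\cR=-1$. Embed $\cK_\eta$ in $\widehat\cK$ by $V^n\xi\mapsto\xi\otimes e_n$. On $\cR\otimes e_n$, let $\cM$ take its value on $\cR$, and let $\cL$ take its value on $\cR$ plus $n$. Extend $\Pi$ by $1\otimes\Pi_\ell$. Inside $\widehat\cK$ we have $\cK_\eta=\{\cL\le n_\eta\}$, and we keep the symbol $\chi$ for the projection onto it. Define
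\[
W=\chi Z\chi-\chi\widehat Z_0\chi,\qquad\widehat Z=\widehat Z_0+W ,
\]
so that $\chi\widehat Z\chi=\chi Z\chi$. By \eqref{eq:split}, Lemma \ref{lem:towers}(a) and \eqref{eq:CS}, we have $W=\chi(B+B^*)\chi+O(\ell^2/\sqrt N)$. Lemma \ref{lem:coupling} gives
\begin{equation}\label{eq:W}
\|W\|\le\frac{C\ell^2}{\sqrt{N\eta}},\qquad\|(1-\Pi)W(1-\Pi)\|\le\frac{C\ell^2}{\sqrt N}.
\end{equation}
The operator $\widehat Z_0$ commutes with $\cM$. The operators $Z$, $W$ and $\widehat Z$ change each of $\cL$ and $\cM$ by at most one.

For type D, make this construction for both systems, take the direct sum and compress by $\Theta$. The two systems have the same $F_i,L_i,M_i$, and hence the same $\cK_\eta$. They also have the same root spaces with $\cO=0$, and $1-\Theta$ is supported on these. So $\Theta$ extends by the identity to the new coordinates, and it commutes with $\chi,\Pi,\cL,\cM$. Thus \eqref{eq:W} and the statements after it remain true. The compressed $\widehat Z_0$ consists of copies of $J_c^D$ over $\{\cO=0\}$, and of copies of $J_{\pm cq^{2k}}$ with $k\ge1$. The rest of the proof is the same in both types; in type D read $Z^D,v^D$ for $Z,v$.

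\emph{Step 2: a weighted Neumann series.} Put $R_0=(\widehat Z_0-z)^{-1}$ and $\Lambda=\Pi+\sqrt\eta\,(1-\Pi)$. Lemma \ref{lem:green} gives $\|\Pi R_0\Pi\|\le C\ell^7$. Moreover $R_0^*R_0=R_0R_0^*=\eta^{-1}\im R_0$ and $\|R_0\|\le\eta^{-1}$. Together with \eqref{eq:W}, these facts give
\[
\|\Lambda R_0\Lambda\|\le C\ell^7,\qquad\|\Lambda^{-1}W\Lambda^{-1}\|\le\frac{C\ell^2}{\eta\sqrt N}.
\]
The product of the two bounds is at most $1/2$. Hence
\begin{equation}\label{eq:neumann}
\Lambda(\widehat Z-z)^{-1}\Lambda=\sum_{k\ge0}\Lambda R_0\Lambda\,\big(-\Lambda^{-1}W\Lambda^{-1}\cdot\Lambda R_0\Lambda\big)^k .
\end{equation}

Let $f\in\cV_u$ with $u\le\ell^2-\ell$. The vector $fv$ lies in $\{\cL=\cO=0,\ \cM\le u\}$, and $\Lambda fv=fv$. Put $\psi=(\widehat Z-z)^{-1}fv$. The terms of \eqref{eq:neumann} with $k\ge1$ have total norm at most $C\ell^{16}/(\eta\sqrt N)$, so
\begin{equation}\label{eq:main}
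\|\Pi(\psi-R_0fv)\|\le(\eta_0/\eta)\|f\|_2 .
\end{equation}
We claim that also
\begin{equation}\label{eq:tails}
\|1_{\{\cM\ge u+\ell\}}\psi\|+\|1_{\{\cL\ge n_\eta\}}\psi\|\le e^{-\ell/C}\|f\|_2 .
\end{equation}
Only the terms of \eqref{eq:neumann} with $k\ge\ell$ contribute to the first norm, which is thus at most $C\eta^{-1/2}\ell^72^{-\ell}\|f\|_2$.

For the second norm we use the argument of Combes and Thomas \cite{CT73}. The operator $\widehat Z$ has norm at most $C$ and changes $\cL$ by at most one. So conjugation by $\exp(\delta\min(\cL,n_\eta))$, with $\delta\le1$, changes it by $O(\delta)$. For $\delta=\eta/C$ with $C$ large, the conjugated resolvent has norm at most $2/\eta$. The second norm is therefore at most $2\eta^{-1}e^{-\delta n_\eta}\|f\|_2$. Powers of $N$ can be absorbed in $e^{-\ell/C}$, and \eqref{eq:tails} follows.

\emph{Step 3: return to $Z$.} Regard $\chi\psi$ as a vector of $\cK$. Then
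\[
(Z-z)\chi\psi-fv=(1-\chi)Z\chi\psi-\chi\widehat Z(1-\chi)\psi .
\]
The right side involves only the components of $\psi$ with $\cL\ge n_\eta$ or $\cM=\ell^2$. Since $\|Z\|\le C\sqrt N$, the estimate \eqref{eq:tails} yields
\[
\|(Z-z)^{-1}fv-\chi\psi\|\le e^{-\ell/C}\|f\|_2 .
\]

Now project onto $L^2(\Pro)v$. This projection commutes with $\cM$ and $\chi$, and on $\cK_\eta$ it is dominated by $\Pi$. It sends $(Z-z)^{-1}fv-\chi R_0fv$ to $Y(z)fv$. By \eqref{eq:main} and \eqref{eq:tails}, we can therefore write
\begin{equation}\label{eq:step}
Y(z)f=f'+f'',\qquad f'\in\cV_{u+\ell},\quad\|f'\|_2\le\frac{\eta_0}\eta\|f\|_2,\quad\|f''\|_2\le e^{-\ell/C}\|f\|_2 .
\end{equation}

\emph{Step 4: high moments.} Let $p=\lceil\log^2N\rceil\le\ell$. Apply \eqref{eq:step} $p$ times, starting from $f=1$ and continuing each time with $f'$. Since $|Y(z)|\le2/\eta$, we get
\[
\|Y(z)^p\|_2\le(\eta_0/\eta)^p+p\,(2/\eta)^pe^{-\ell/C}\le2(\eta_0/\eta)^p .
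\]
The last inequality holds because $(2/\eta_0)^p=e^{O(\log^3N)}$. By Markov's inequality,
\[
\Pro\big(|Y(z)|>2\eta_0/\eta\big)\le4^{1-p}.
\]
On the region considered, $Y$ is Lipschitz with constant $2N$. A union bound over an $N^{-2}$--net with $O(N^4)$ points completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BE}]
We use a standard smoothing argument; compare \cite{GT03}. Let $\nu$ be the random measure and $\mu$ its limit, and work on the event of Proposition \ref{prop:local}. Let $-2\lambda\le a\le b\le2\lambda$. Deform the segment from $a+i\eta_0$ to $b+i\eta_0$ into the other three sides of the rectangle whose top lies on $\im z=1$. This gives
\[
\Big|\int h\,d(\nu-\mu)\Big|=\frac1\pi\Big|\im\int_a^bY(t+i\eta_0)\,dt\Big|\le C\eta_0\log N,
\]
where $h(t)=\pi^{-1}\big(\arctan\frac{b-t}{\eta_0}-\arctan\frac{a-t}{\eta_0}\big)$. We have
\[
|h(t)-1_{[a,b]}(t)|\le\min\Big(1,\frac{\eta_0}{|t-a|}\Big)+\min\Big(1,\frac{\eta_0}{|t-b|}\Big).
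\]
The density of $\mu$ is bounded by Lemma \ref{lem:green}. So for $\eta_0\le\eta\le1$, Proposition \ref{prop:local} gives
\[
\nu([a-\eta,a+\eta])\le2\eta\,\im\int\frac{d\nu(t)}{t-a-i\eta}\le C\eta,
\]
and likewise at $b$. Summing over dyadic values of $\eta$, we obtain $\int|h-1_{[a,b]}|\,d(\nu+\mu)\le C\eta_0\log N$. Hence $|\nu([a,b])-\mu([a,b])|\le C\eta_0\log N$.

The choice $[a,b]=[-2\lambda,2\lambda]$ also bounds the mass of $\nu$ outside that interval. Thus
\[
d_K(\nu,\mu)\le C\eta_0\log N\le C(\log N)^{69}/\sqrt N ,
\]
which gives the stated bound for large $N$. The last assertion follows from the Borel--Cantelli lemma.
\end{proof}

\begin{Prop}\label{prop:sharp}
In the setting of Theorem \ref{thm:BE}, let the families $\tau_i$ be identically distributed. Put $\xi_i=\|(\tau_{i,+}^*+\tau_{i,-}^*)\omega\|^2$ in type B, and $\xi_i=\|\tau_{i,+}^*\omega\|^2+\|\tau_{i,-}^*\omega\|^2$ in type D. If $\xi_1$ is not almost surely constant, then the Kolmogorov distance $d_K$ in Theorem \ref{thm:BE} satisfies
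\[
\lim_{\delta\downarrow0}\ \liminf_{N\to\infty}\Pro\big(d_K\ge\delta/\sqrt N\big)=1 .
\]
\end{Prop}

\begin{proof}
We keep the notation $\nu,\mu,Z,v$ for both types. The second moments of $\nu$ and $\mu$ are $N^{-1}\sum_i\xi_i$ and $\E\xi_1$. By Lemma \ref{lem:rel}, $Z$ has norm at most some constant $C_1\ge\lambda$ on $\{\cU\le\sqrt N\}$. For $k=\lfloor\sqrt N\rfloor$ this gives $\E\int t^{2k}d\nu=\|Z^kv\|^2\le C_1^{2k}$. With $R=2C_1$, it follows that $\E\int_{|t|>R}t^2d\nu\le R^24^{-k}$. The function $\min(t^2,R^2)$ has total variation $2R^2$, so
\[
\Big|\frac1N\sum_{i=1}^N(\xi_i-\E\xi_1)\Big|\le2R^2d_K+\int_{|t|>R}t^2\,d\nu .
\]
The classical CLT for the bounded variables $\xi_i$ finishes the proof.
\end{proof}

\subsection{Random Matrix Model}
Let $\dim H=m<\infty$, and take $\h_0=\C\omega$ and $\h_1=H$. Let $(\Phi_i,\Psi_i)$ be independent, identically distributed pairs of bounded real random variables, independent of the signs, with
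\[
\E\Phi_i^2=\E\Psi_i^2=1,\qquad\E\Phi_i\Psi_i=\alpha .
\]
For example, take $\Phi_i=1$ and a random sign $\Psi_i$ of mean $\alpha$. For $\zeta\in\h$ define
\[
\tau_{i,+}(x)\zeta=\frac{\Phi_i}{\sqrt2}\langle x,\zeta\rangle\,\omega,\qquad
\tau_{i,-}(x)\zeta=\frac{\Psi_i}{\sqrt2}\langle\bar x,\zeta\rangle\,\omega .
\]
With independent signs of mean $q$, Assumption \ref{ass} holds by inspection. Theorems \ref{thm:CLT} and \ref{thm:BE} now give the following strengthening of \cite[Corollary 1]{E17}.

\begin{Cor}
Let $|q|<1$, and let $H$ have dimension $m<\infty$ and an arbitrary self-adjoint involution.
\begin{enumerate}
\item For $|\alpha|<1$, the Hermitian matrices $S_N(x)+S_N(x)^*$ of size $(m+1)^N$ converge almost surely, in joint moments with respect to $\varphi_N$, to the operators $G_\alpha(x)$, $x\in H$.
\item For $\alpha=1$, the Hermitian matrices $S^D_N(x)+S^D_N(x)^*$ of size $2(m+1)^N-1$ converge almost surely, in joint moments with respect to $\varphi_N^D$, to the operators $G_D(x)$, $x\in H$.
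\end{enumerate}
In both cases, for each unit vector $x$, the Kolmogorov distance between the vacuum distribution of the matrix and that of its limit is almost surely $O(N^{-1/2}\log^{70}N)$.
\end{Cor}

\begin{remark}
(1) By Proposition \ref{prop:sharp}, the exponent $1/2$ is exact for these matrices when $\frac12(\Phi_1^2+\Psi_1^2)+\Phi_1\Psi_1\langle x,\bar x\rangle$ is not constant in type B, and when $\Phi_1^2$ is not constant in type D.

(2) Take $H=\C$, $\h=\C^2$, $\tau_{i,-}=0$ and $\tau_{i,+}(x)\zeta=\langle x,\zeta\rangle\omega$. Then the $Z_i$ are self-adjoint unitaries with $Z_iZ_j=Q_{ij}Z_jZ_i$, which is Speicher's model. Every nonempty product of distinct $Z_i$ has zero diagonal, so $\varphi_N$ is the normalized trace on the algebra they generate. In this case Theorem \ref{thm:BE} bounds the distance between the empirical eigenvalue distribution of $N^{-1/2}\sum_iZ_i$ and the $q$--Gaussian law.
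\end{remark}

\noindent\textbf{Open problem.} Can the logarithmic factor in Theorem \ref{thm:BE} be removed? What is the exact rate when the $\tau_i$ are deterministic, so that Proposition \ref{prop:sharp} does not apply?

\begin{thebibliography}{BKNPW26}
\bibitem[AW85]{AW85} R.~Askey and J.~Wilson, \emph{Some basic hypergeometric orthogonal polynomials that generalize Jacobi polynomials}, Mem. Amer. Math. Soc. 54 (1985), no.~319.
\bibitem[BKNPW26]{BKNPW26} A.~S.~Bandeira, D.~Kunisky, P.~Nizi\'c-Nikolac, L.~Pesenti and R.~Wang, \emph{Matrix concentration and equivalent operators on Fock spaces}, arXiv:2610.01982.
\bibitem[BKM26]{BKM26} A.~Basu, P.~K.~Kothari and S.~Midha, \emph{Sharp bounds on ground state energy of the SYK model}, arXiv:2607.27185.
\bibitem[BC26]{BC26} L.~Benigni and G.~Cipolloni, \emph{Local law and delocalization for the Sachdev--Ye--Kitaev model}, arXiv:2608.03771.
\bibitem[Bi97]{Bi97} P.~Biane, \emph{Free hypercontractivity}, Comm. Math. Phys. 184 (1997).
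\bibitem[BB05]{BB05} A.~Bj\"orner and F.~Brenti, \emph{Combinatorics of Coxeter groups}, Springer, 2005.
\bibitem[B14]{B14} N.~Blitvi\'c, \emph{Two-parameter non-commutative central limit theorem}, Ann. Inst. Henri Poincar\'e Probab. Stat. 50 (2014).
\bibitem[BE18]{BE18} N.~Blitvi\'c and W.~Ejsmont, \emph{Type B Gaussian statistics as noncommutative central limits}, arXiv:1807.03580.
\bibitem[BEH15]{BEH15} M.~Bo\.zejko, W.~Ejsmont and T.~Hasebe, \emph{Fock space associated to Coxeter groups of type B}, J. Funct. Anal. 269 (2015), 1769--1795.
\bibitem[BEH17]{BEH17} M.~Bo\.zejko, W.~Ejsmont and T.~Hasebe, \emph{Noncommutative probability of type D}, Internat. J. Math. 28 (2017); arXiv:1609.01049.
\bibitem[CC26]{CC26} M.~Caspers and E.~Chen, \emph{Strongly convergent matrix models for $q$-Gaussian algebras}, arXiv:2607.15100.
\bibitem[CT73]{CT73} J.~M.~Combes and L.~Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys. 34 (1973).
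\bibitem[D26]{D26} E.~Davis, \emph{Finite-order independence: stability, lifting, and strong convergence}, arXiv:2611.41877.
\bibitem[E17]{E17} W.~Ejsmont, \emph{Central limit theorem associated to Gaussian operators of type B}, arXiv:1709.06382.
\bibitem[GT03]{GT03} F.~G\"otze and A.~Tikhomirov, \emph{Rate of convergence to the semi-circular law}, Probab. Theory Related Fields 127 (2003).
\bibitem[S92]{S92} R.~Speicher, \emph{A non-commutative central limit theorem}, Math. Z. 209 (1992), 55--66.
\end{thebibliography}

\end{document}
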